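\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\B}{\mathcal B}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\title{Recovering Full Data Posterior Marginals From Small Sketches in Bayesian High Dimensional Regression With Shrinkage Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Replacing the $n$ records of a high dimensional regression by $m\ll n$ random combinations makes computation with shrinkage priors affordable, but the resulting posterior is only as precise as that of a sample of size $m$. This article shows that the marginal posteriors of the \emph{full} data can be recovered from a sketch of nearly the same size. Let $K$ measure the complexity of the full posterior, so that $K$ is typically of order $s\log p$ for $s$ signals among $p$ features. We construct a compressed regression with $m+1$ records and draw its sketching matrix from its own posterior distribution. This requires one draw from the full posterior, or a Gibbs sampler on compressed data run to equilibrium. For every prior, design and response, the sketch disturbs the posterior of any given functional essentially no more than enlarging the sample by a fraction of order $K/m$ would. This holds even though the compressed log-likelihood has errors of variance $K^2/m$. For priors with a smooth global scale, we prove that such an enlargement has little effect on average over the prior predictive distribution. For the horseshoe it follows that $m\gg s\log^2p$ records reproduce the posterior of any coefficient or prediction in Hellinger distance, for every bounded design and every $n$. A second procedure needs no draw from the full posterior. Under a concentration condition, it recovers all $p$ marginal distribution functions simultaneously after $O(\log K)$ ordinary Gaussian sketches.
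\end{abstract}

\section{Introduction}
Regression problems with a large number $n$ of samples and a large number $p$ of features are now common. We consider the model
\begin{align}\label{model}
y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),
\end{align}
where $\sigma$ is known and scaled to $1$. A sparse coefficient vector is usually given either a spike and slab prior or a global-local prior
\begin{align}\label{gl}
\beta_j\mid\lambda_j,\tau\sim N(0,\tau^2\lambda_j^2),\qquad \lambda_j\sim g_1,\qquad \tau\sim g_2 .
\end{align}
The horseshoe \citep{cps} takes $g_1$ and $g_2$ to be half-Cauchy. Such priors are not log-concave, and with weak or correlated signals the posterior is multimodal and far from Gaussian. The summaries that an analyst reports, namely the marginal posteriors of coefficients and predictions, have to be computed by simulation.

The Gaussian step of the Gibbs sampler for (\ref{gl}) costs $O(n^2p+n^3)$ with the algorithm of \citet{bcm}. \citet{gs} reduce this to $O(m^2p+m^3)$ by fitting the model to $(\Phi y,\Phi X)$, where $\Phi$ is an $m\times n$ Gaussian matrix. For an $s$-sparse truth and $m\gg s\log p$, they prove contraction at the rate $\sqrt{s\log p/m}$. They ask how much inference is lost by compression, and they measure the loss numerically through the Hellinger distance between the sketched and the full marginal posteriors. Their rate is slower than the full data rate by the factor $\sqrt{n/m}$, and this factor is unavoidable for procedures that see only $(\Phi y,\Phi X)$ \citep{pw}.

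For point estimation, the remedy is to keep the exact gradient at a pilot estimate and to sketch only the quadratic part of the log-likelihood. For a posterior, a second obstacle then appears. Suppose that the posterior of $X\beta$ has squared radius $K$. The sketched log-likelihood has a random error with variance of order $K^2/m$, so any argument that compares the two likelihoods needs $m\gg K^2$. When $m$ is comparable to $K$, the likelihood is wrong by factors of order $e^{\pm\sqrt K}$ throughout the bulk of the posterior.

We show that the marginals survive these errors. Our compressed regression has a log-concave error distribution that makes its likelihood almost exactly unbiased, and we treat $\Phi$ as a parameter. The main result, Theorem~\ref{main}, says that one draw of $\Phi$ changes the posterior of a functional $U$ of $\beta$ essentially no more than a fraction $O(K/m)$ of additional data would. It places no restriction on the prior or the design. Theorem~\ref{scale} shows that a smooth hyperprior on $\tau$ makes marginals insensitive to such additional data. Apart from a tail term, the mean squared Hellinger error is then at most of order
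\begin{align*}
K\{1+I(U;y)\}/m,
\end{align*}
where $I(U;y)$ is the information that the data carry about $U$. For a single coefficient this information is logarithmic, so the number of records needed is nearly linear in $K$ and free of $n$. Theorem~\ref{obl} gives a version with ordinary Gaussian sketches.

It is useful to place these results in the literature on Bayesian data reduction. \citet{geppert} bound the Wasserstein distance between sketched and full posteriors for flat and Gaussian priors, with $m$ at least of order $p$. \citet{gbb} and \citet{hgbg} extend the approach of \citet{gs} to other models. They prove contraction of the sketched posterior and not its closeness to the full one. Coresets and pseudocoresets \citep{mxmc,nrc,campbell} aim at the joint posterior, and \citet{campbell} shows that in regular models a weighted subset needs at least as many points as there are parameters. We know of no earlier result that recovers the marginals of a general non-log-concave posterior from a number of records nearly linear in its complexity.

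Several ingredients are borrowed. Keeping the gradient and updating the center come from the iterative Hessian sketch \citep{pw}, and our unbiased likelihood rests on the identity behind random Fourier features \citep{rr}. Treating the randomness of a likelihood estimate as a parameter is the pseudo-marginal idea \citep{ar}. \citet{dang} use it for subsamples, and \citet{ddp} show that large variances can be tolerated when that randomness is updated slowly. Our concern is different, since we ask whether a \emph{single frozen} value already gives the right marginals. The proof uses the less noisy order between channels \citep{km} and its tensorization \citep{pwu}. The new steps are the comparison in Lemma~\ref{row} and the scaling inequality in Lemma~\ref{sc}. Theorem~\ref{obl} uses the second moment method in the form familiar from spin glasses \citep{alr}.

Section~\ref{s2} describes the compressed model and its sampler. Section~\ref{s3} states the results, and Section~\ref{s4} discusses their limits. All proofs are in the Appendix.

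\section{Sketching Around a Pilot Estimate for Large $n$}\label{s2}
Let $\pi$ be any proper prior on $\R^p$, and let $\Pi$ be the full data posterior. For a center $c\in\R^p$, put
\begin{align*}
v_c(\beta)=X(\beta-c),\qquad u_c(\beta)=(y-Xc)'v_c(\beta),\qquad L_c=\exp(u_c-\|v_c\|^2/2).
\end{align*}
Thus $L_c$ is the likelihood divided by its value at $c$. Let $\Phi$ be an $m\times n$ matrix with rows $\phi_1',\dots,\phi_m'$, where $m\ge2$. Write $P_0$ for the law under which its entries are independent $N(0,1/m)$, and set
\begin{align*}
\nu^2=1/(16\log m),\qquad b=m\nu^2/6 .
\end{align*}
The compressed data consist of the $m+1$ records
\begin{align*}
\tilde x_0=X'(y-Xc),\quad \tilde y_0=\tilde x_0'c+b,\qquad
\tilde x_i=X'\phi_i,\quad \tilde y_i=\tilde x_i'c\quad(i=1,\dots,m).
\end{align*}
To them we fit the regression
\begin{align}\label{comp}
\tilde y_i=\tilde x_i'\beta+\tilde\epsilon_i,\qquad i=0,\dots,m,
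\end{align}
with the original prior and independent errors. The error $\tilde\epsilon_0$ is standard Laplace. For $i\ge1$ we take $\tilde\epsilon_i=t_i+\nu\xi_i$, where $\xi_i\sim N(0,1)$ and $t_i$ independently has density $\cos_+(t)/2$, with $\cos_+(t)=\cos(t)1\{|t|\le\pi/2\}$. Writing $F(x)=E\cos_+(x+\nu\xi)$ for $\xi\sim N(0,1)$, the likelihood is proportional to
\begin{align*}
\tilde L_{c,\Phi}=\exp\{b-|b-u_c|+m\nu^2/2\}\prod_{i=1}^mF(\phi_i'v_c).
\end{align*}
We denote the resulting posterior by $\tilde\Pi_{c,\Phi}$.

The Laplace record reproduces the linear term $u_c$ exactly up to the level $b$, and it keeps the likelihood bounded. The cosine is used because of the identity
\begin{align*}
E_{P_0}\prod_{i=1}^m\cos(\phi_i'v)=e^{-\|v\|^2/2}.
\end{align*}
Gaussian errors would give $(1+\|v\|^2/m)^{-m/2}$, whose logarithm is off by about $\|v\|^4/(4m)$.

We now give $\Phi$ the prior $P_0$, which leads to the joint distribution
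\begin{align*}
\Q(d\beta,d\Phi)\propto\tilde L_{c,\Phi}(\beta)\,\pi(d\beta)\,P_0(d\Phi).
\end{align*}
A draw from its marginal $\Q_\Phi$ is called a \emph{learned sketch}. For the priors (\ref{gl}), a Gibbs sampler for $\Q$ has the following steps.
\begin{description}
\item[Step 1:] Given $\beta$ and $\Phi$, draw $t_1,\dots,t_m$, and draw the latent variance in the representation of $\tilde\epsilon_0$ as a scale mixture of normals. These are independent univariate draws.
\item[Step 2:] Given these variables and the scales, (\ref{comp}) is a Gaussian regression with $m+1$ records. Draw $\beta$ by the algorithm of \citet{bcm}.
\item[Step 3:] Update $\lambda_1,\dots,\lambda_p$ and $\tau$ as usual.
\item[Step 4:] For each $i$, propose $\phi_i\sim N(0,I_n/m)$ and accept it with probability $F\{\phi_i'v_c(\beta)\}$, repeating until acceptance. Recompute the records.
\end{description}
Steps 1--3 target $\tilde\Pi_{c,\Phi}$ and cost $O(m^2p+m^3)$, as in \citet{gs}. Only Step 4 touches the full data. It costs as much as forming one Gaussian sketch and can be run rarely. A learned sketch is obtained by running the sampler to equilibrium. Alternatively, one can apply Step 4 once to a single draw from $\Pi$. By Theorem~\ref{main}(i), the bounds below hold for both constructions.

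\section{Posterior Approximation Properties of the Sketching Approach}\label{s3}
\subsection{Notations}
Throughout, $C$ is a universal constant whose value may change from line to line. We write $\TV$ for total variation distance, $\KL$ for Kullback--Leibler divergence and $I$ for mutual information. The squared Hellinger distance is $H^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $H^2\le\TV$ and $2H^2\le\KL$. The accuracy metric of \citet{gs} is $1-H^2$.

A \emph{functional} is a variable $U=f(\beta,\zeta)$ with values in a standard Borel space, where $\zeta$ is optional independent randomization. Its laws under the two posteriors are $\Pi^U$ and $\tilde\Pi^U_{c,\Phi}$.

For $\delta\ge0$, let $y_\delta=\sqrt\delta X\beta+z$ with fresh noise $z\sim N(0,I_n)$. This is a replicate of (\ref{model}) with precision $\delta$, so observing it amounts to enlarging the sample by the fraction $\delta$. Its expected effect on the posterior of $U$ is
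\begin{align*}
J_U(\delta)=E\,\KL\{\Pi^U(\cdot\mid y_\delta)\,\|\,\Pi^U\},
\end{align*}
where $y_\delta$ follows the posterior predictive law. Equivalently, $J_U(\delta)=I(U;y_\delta)$ when $\beta\sim\Pi$.

\subsection{Assumptions, Framework and the Main Result}
Fix the data, a pilot estimate $\beta_0$ and a number $K\ge1$. Define the convex set
\begin{align*}
\B=\{\beta:\ \|v_{\beta_0}(\beta)\|^2\le K,\ |u_{\beta_0}(\beta)|\le K\}.
\end{align*}
We assume the following.
\begin{description}
\item[(A)] $\eta:=\Pi(\B^c)\le1/2$.
\item[(B)] $\int L_{\beta_0}\,d\pi\ge e^{-K}$.
\item[(C)] $m\ge400K\log m$.
\end{description}
Conditions (A) and (B) hold for every prior and data set once $K$ is large enough, so they only serve to define the complexity $K$. The next result shows that $K$ has the order of the usual contraction rate.

\begin{proposition}\label{size}
Let $y=X\beta^*+\epsilon$ and $\mathcal N=\{\beta:\|X(\beta-\beta^*)\|^2\le k\}$, along a sequence of problems with $k\to\infty$. Suppose that $\pi(\mathcal N)\ge e^{-k}$ and that $\Pi(\mathcal N)\to1$ in probability. Suppose also that $\beta_0\in\mathcal N$ and $|\epsilon'X(\beta_0-\beta^*)|\le k$ with probability tending to one. Then, for $K=7k$, (B) holds with probability tending to one and $\eta\to0$ in probability.
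\end{proposition}

In sparse regression under restricted eigenvalue conditions, bounds of this form with $k\asymp s\log p$ are standard for suitably scaled heavy tailed priors \citep{sl} and for the lasso as pilot \citep{brt}. We can now state the main result.

\begin{theorem}\label{main}
Let the prior, $X$ and $y$ be arbitrary. Assume (A)--(C) and take $c=\beta_0$.
\begin{enumerate}
\item[(i)] The $\beta$-marginal of $\Q$ satisfies $\TV(\Q_\beta,\Pi)\le C(\eta+1/m)$.
\item[(ii)] Let $\Phi$ be a learned sketch. For every functional $U$,
\begin{align*}
E\,H^2(\tilde\Pi^U_{\beta_0,\Phi},\Pi^U)\le2\,E\,J_U(\Delta)+C(\sqrt\eta+1/m),
\end{align*}
where $K\Delta$ is binomial with parameters $m$ and $(16K/m)^2$. In particular, $E\Delta=256K/m$.
\end{enumerate}
\end{theorem}

Part (i) says that the sampler of Section~\ref{s2} targets the full posterior. Part (ii) says that, once equilibrium is reached, $\Phi$ can be frozen for any summary that is stable under a small increase in the sample size. The functional may depend on $X$ and $y$, but not on $\Phi$. For $U=\beta$ the bound is typically of order $K^2/m$, so the gain is specific to marginals.

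The term $J_U$ cannot be dropped. Suppose that $\Pi$ is uniform on two points, at which $v_{\beta_0}$ equals $0$ and $v$, with $\|v\|^2=K$. The conditional means of $\|\Phi v\|^2/K$ at these points differ by about $K/m$, while its standard deviation is of order $m^{-1/2}$. If $m\ll K^2$, the sketch identifies one point and the compressed posterior collapses onto it. A small amount of new data would do the same to the full posterior.

\subsection{Priors With a Global Scale}
We next show that a hyperprior on $\tau$ makes such instability atypical, whatever the design. We assume the following.
\begin{description}
\item[(D)] Under the prior, $\beta=\tau\beta^\circ$, where $\beta^\circ$ has an arbitrary law and is independent of $\tau>0$. The logarithm of the density of $\log\tau$ is $A$-Lipschitz on $\R$.
\item[(E)] The functional $U=f(\beta,\zeta)$ does not depend on $y$. For each $t>0$, $f(t\beta,\zeta)$ and $f(\beta,\zeta)$ are measurable functions of one another.
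\end{description}
A half-Cauchy hyperprior of any scale satisfies (D) with $A=1$. Condition (E) covers coefficients, contrasts, predictions, signs and ranks. Let $\iota=\log(d\Pi/d\pi)(\beta)$ denote the information gain at the true parameter. Its mean is $I(\beta;y)$.

\begin{theorem}\label{scale}
Assume (C)--(E). Let $\beta\sim\pi$, let $y$ follow (\ref{model}), let the pilot $\beta_0$ be a draw from $\Pi$, and let $\Phi$ be a learned sketch centered at $\beta_0$. For every design $X$,
\begin{align*}
E\,H^2(\tilde\Pi^U_{\beta_0,\Phi},\Pi^U)\le C_A\,\frac{K\{1+I(U;y)\}}{m}+C\left\{P(\iota>K/16)+e^{-K/16}\right\}^{1/2},
\end{align*}
where $C_A$ depends only on $A$. For any other pilot, the same bound holds with the last term replaced by $C\,E\sqrt\eta+P\{\text{(B) fails}\}$.
\end{theorem}

The sketch size is therefore governed by the product of the information gained about $\beta$ and the information gained about $U$. We apply this to the horseshoe, with the hyperprior scaled for about $s$ signals as in \citet{pv}.

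\begin{corollary}\label{hs}
In the setting of Theorem~\ref{scale}, let $|x_{ij}|\le1$, and let $\pi$ be the horseshoe prior with $\tau$ half-Cauchy of scale $s/(p\sqrt n)$, for an integer $1\le s\le p$. Let $U$ be one of the following:
\begin{enumerate}
\item[(a)] a vector of $d$ linear combinations of $\beta$;
\item[(b)] the pair $(j,\beta_j)$, where $j$ is uniform among the indices of the $s$ largest $|\beta_j|$; here put $d=1$.
\end{enumerate}
If $p\to\infty$ and $m/(ds\log^2p)\to\infty$, then $E\,H^2(\tilde\Pi^U_{\beta_0,\Phi},\Pi^U)\to0$, uniformly in $n$, $X$ and $U$.
\end{corollary}

By (a), the expected accuracy of each coefficient tends to one. Most coefficients are null and easy to approximate, so (b) is the more demanding statement. Its squared Hellinger distance is the sum over all $j$ of the errors on the event that $j$ is among the $s$ largest, divided by $s$ and not by $p$. The sketch size exceeds that of \citet{gs} by one logarithm. No eigenvalue condition or lower bound on the signals is needed.

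Linear growth in $K$ is necessary for any compression of this kind. Take $X=I_p$ and $\pi=N(0,I_p)$, so that $K\asymp p$ and every marginal posterior is normal with variance $1/2$. Suppose that a likelihood depends on $\beta$ through a projection $P$ of rank at most $p/8$. Then $P_{jj}\le1/4$ for at least half of the indices. For these indices, the posterior of $\beta_j$ has an independent normal component of variance at least $3/4$. Its density is then bounded by the peak of the $N(0,3/4)$ density, so it stays a fixed Hellinger distance from the correct marginal.

\subsection{Recovery Without a Draw From the Full Posterior}
One can also use sketches from $P_0$, provided that the center is improved between rounds. Start from $c_0=\beta_0$, and let $\Phi_0,\Phi_1,\dots$ be independent draws from $P_0$. Choose $c_{t+1}$ so that $Xc_{t+1}$ is the mean of $X\beta$ under $\tilde\Pi_{c_t,\Phi_t}(\cdot\mid\B)$. The full data are used only to form the sketches and to test membership of $\B$.

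Let $\beta$ and $\beta^\dagger$ be independent draws from $\Pi(\cdot\mid\B)$, and let $\bar\theta=E\,X\beta$. Define their overlap $R=(X\beta-\bar\theta)'(X\beta^\dagger-\bar\theta)$. Let $D\ge1$ be any number such that
\begin{align}\label{D}
E\exp(R^2/D)\le2 .
\end{align}

\begin{theorem}\label{obl}
Let the prior, $X$ and $y$ be arbitrary, and assume (A) and (B). Let $\mathcal A$ be a family of at most $M$ events in $\R^p$, where $M\ge8$ and $m\ge400K\log m\log M$. For every $T\ge2\log_2K$,
\begin{align*}
E\max_{S\in\mathcal A}|\tilde\Pi_{c_T,\Phi_T}(S)-\Pi(S)|\le C\left(\sqrt{D/m}\,\log M+\eta\right).
\end{align*}
With $M=2pm$, the same bound holds for
$E\max_{j\le p}\sup_x|\tilde\Pi_{c_T,\Phi_T}(\beta_j\le x)-\Pi(\beta_j\le x)|$.
\end{theorem}

Thus all $p$ credible intervals from the last sketch have nearly their nominal probability under the full posterior. One can always take $D=CK^2$. The next result gives conditions under which $D$ is nearly linear in $K$.

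\begin{proposition}\label{Dsize}
Assume (A), and suppose that $\Cov(X\beta\mid y)\preceq\Gamma I_n$ for all responses $y$, where $\Gamma\ge1$. Then (\ref{D}) holds with $D=C\Gamma K$. One can take $\Gamma=1$ for every log-concave prior and every design. For the horseshoe with fixed $\tau\le n^{-1/2}$, one can take $\Gamma=C\log\{e/(\tau\sqrt n)\}$ whenever $(1-1/\Gamma)I_p\preceq X'X/n\preceq I_p$.
\end{proposition}

\section{Conclusion}\label{s4}
A sketch need not approximate the likelihood in order to reproduce posterior marginals. With an unbiased compressed likelihood and a learned sketching matrix, compression acts on a marginal like a small amount of new data, and a global scale makes marginals stable under such data. The required number of records is nearly linear in the complexity of the posterior.

The results have several limits. We do not bound the time that the sampler of Section~\ref{s2} takes to reach equilibrium, and Theorem~\ref{obl} treats compressed posteriors and their means as exactly computable. Theorems~\ref{main} and~\ref{obl} hold for each data set, but Theorem~\ref{scale} and Corollary~\ref{hs} average over the prior predictive law. The constants have not been optimized, and we make no claim about privacy. It would be valuable to bound $J_U$ or $D$ for the horseshoe at a fixed sparse truth with $p>n$, and to treat an unknown error variance and binary responses.

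\section*{Appendix}
We first recall two inequalities. Let $\gamma$ be a standard Gaussian measure of any dimension, with $L^r$ norms $\|\cdot\|_r$ and inner product $\langle\cdot,\cdot\rangle$. For $0<\rho\le1$, let $T_\rho h(g)=\int h(\rho g+\sqrt{1-\rho^2}\,z)\,\gamma(dz)$. The hypercontractive inequality of \citet{nelson} is
\begin{align}\label{nel}
\|T_\rho h\|_{1+\rho^{-2}}\le\|h\|_2 .
\end{align}
A special case of the reverse inequality of \citet{borell} is $\int\log T_{1/\sqrt2}h\,d\gamma\ge\log\|h\|_{1/2}$ for $h\ge0$. Since $\|h\|_1^3\le\|h\|_{1/2}\|h\|_2^2$ by H\"older's inequality, every probability density $h$ satisfies
\begin{align}\label{bor}
\int\log T_{1/\sqrt2}h\,d\gamma\ge-\log\|h\|_2^2 .
\end{align}

Assume (C) throughout. Let $\xi\sim N(0,1)$ and $G(t)=E\cos_+(\sqrt t\,\xi)$. For $\kappa\ge1$ and $a\in\R^n$ with $(\kappa-1)\|a\|^2\le\nu^2$, define
\begin{align*}
w_a^\kappa(g)=\frac{E\cos_+\!\big(\sqrt\kappa\,g'a+\{\nu^2-(\kappa-1)\|a\|^2\}^{1/2}\xi\big)}{G(\|a\|^2+\nu^2)},\qquad
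\bar w_a^\kappa(g)=e^{\kappa\|a\|^2/2}\cos(\sqrt\kappa\,g'a).
\end{align*}
Under $\Q$ and given $\beta$, the vectors $g_i=\sqrt m\,\phi_i$ are independent with $\gamma$-density $w_a^1$, where $a=v_c(\beta)/\sqrt m$.

\begin{lemma}\label{cos}
\begin{enumerate}
\item[(i)] $G$ is nonincreasing, and $|G(t)-e^{-t/2}|\le2m^{-9}$ for $t\le2\nu^2$.
\item[(ii)] $w_a^\kappa$ is a probability density, and $T_{1/\sqrt\kappa}\,w_a^\kappa=w_a^1$.
\item[(iii)] If $\kappa\|a\|^2$ and $\kappa\|\tilde a\|^2$ are at most $\nu^2$, then $\|w_a^\kappa-\bar w_a^\kappa\|_2\le Cm^{-4}$, and
\begin{align*}
\langle\bar w_a^\kappa,\bar w_{\tilde a}^\kappa\rangle=\cosh(\kappa a'\tilde a),\qquad
\langle w_a^\kappa,w_{\tilde a}^\kappa\rangle^m\le\exp\{m\kappa^2(a'\tilde a)^2/2+Cm^{-3}\}.
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\cos_+(x)$ is nonincreasing in $|x|$, and $|\cos_+(x)-\cos(x)|\le1\{|x|>\pi/2\}$. For $t\le2\nu^2$,
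\begin{align}\label{tail}
P(\sqrt t\,|\xi|>\pi/2)\le2e^{-\pi^2/(16\nu^2)}\le2m^{-9}.
\end{align}
This proves (i). When $g\sim\gamma$, the argument of $\cos_+$ in $w_a^\kappa$ is normal with variance $t=\|a\|^2+\nu^2$, so $w_a^\kappa$ integrates to one. Applying $T_{1/\sqrt\kappa}$ replaces $\sqrt\kappa\,g'a$ by $g'a$ plus an independent $N(0,(\kappa-1)\|a\|^2)$ variable. This proves (ii).

Replacing $\cos_+$ by $\cos$ and $G(t)$ by $e^{-t/2}$ turns $w_a^\kappa$ into $\bar w_a^\kappa$. Jensen's inequality, (\ref{tail}) and (i) give the $L^2$ bound. The first identity in (iii) follows from $2\cos x\cos z=\cos(x+z)+\cos(x-z)$. The last inequality follows from these two facts and $1\le\cosh x\le e^{x^2/2}$.
\end{proof}

\begin{lemma}\label{avg}
Assume (A)--(C) and let $c\in\B$. Put $\bar L=E_{P_0}\tilde L_{c,\Phi}$ and $Z_c=\int L_c\,d\pi$. On $\B$ we have $\|v_c\|^2\le4K$ and $|\bar L/L_c-1|\le4m^{-8}$. Moreover,
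\begin{align*}
\int_{\B^c}\bar L\,d\pi\le CZ_c(\eta+1/m).
\end{align*}
\end{lemma}
\begin{proof}
Let $Q=m\nu^2$. By (C), $Q\ge24K$, and hence $b=Q/6\ge4K$. For $\beta\in\B$ we have $\|v_c\|^2\le4K$ and
\begin{align*}
u_c(\beta)=u_{\beta_0}(\beta)-u_{\beta_0}(c)-v_{\beta_0}(c)'v_c(\beta)\le4K\le b.
\end{align*}
Also $Z_c=Z_{\beta_0}/L_{\beta_0}(c)\ge e^{-2K}$. By independence of the rows,
\begin{align*}
\bar L=e^{b-|b-u_c|}\left\{e^{\nu^2/2}G(\|v_c\|^2/m+\nu^2)\right\}^m .
\end{align*}
The first factor is at most $e^{\min(u_c,b)}$, and it equals $e^{u_c}$ on $\B$. If $\|v_c\|^2\le Q$, Lemma~\ref{cos}(i) shows that the second factor is $e^{-\|v_c\|^2/2}$ up to a relative error $4m^{-8}$. If $\|v_c\|^2>Q$, monotonicity of $G$ bounds it by $2e^{-Q/2}$. Therefore
\begin{align*}
\int_{\B^c}\bar L\,d\pi\le2\eta Z_c+2e^{b-Q/2}\le Z_c(2\eta+2e^{-Q/4}),
\end{align*}
and $e^{-Q/4}\le C/m$.
\end{proof}

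The next lemma is the key step. It shows that one row of a learned sketch reveals less about any functional than a Gaussian observation that is made only with a small probability.

\begin{lemma}\label{row}
Let $(U,v)$ have any joint law with $\|v\|^2\le K$. Given $(U,v)$, let $g$ have $\gamma$-density $w^1_{v/\sqrt m}$ and let $Y\sim N(v/\sqrt K,I_n)$. Then
\begin{align*}
I(U;g)\le(16K/m)^2\,I(U;Y)+Cm^{-2}.
\end{align*}
\end{lemma}
\begin{proof}
Both informations will be compared with the same series. Define the tensors $M_k=E(v^{\otimes k}\mid U)-E\,v^{\otimes k}$, and put
\begin{align*}
S=\sum_{k\ge1}\frac{\|M_k\|^2}{(3K)^k\,k!}.
\end{align*}
Note that $\|M_k\|^2$ is the double integral of $(v'\tilde v)^k$ against the difference between the conditional and marginal laws of $v$.

\emph{Upper bound for $I(U;g)$.} Let $a=v/\sqrt m$, $h_U=E(w_a^1\mid U)$ and $h=E\,w_a^1$, so that
\begin{align*}
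I(U;g)=\int E\{h_U\log(h_U/h)\}\,d\gamma .
\end{align*}
Since $1-x^2/2\le\cos_+(x)\le1$ and $\|a\|^2\le\nu^2$, we have $1-\{(g'a)^2+\nu^2\}/2\le w_a^1(g)\le2$. The integrand is thus at most $h\log(2/h)\le1$. It is also at most $\Var(h_U)/h$, and $h(g)\ge1/2$ unless $E_a(g'a)^2>1/2$. By the inequalities of Markov and Jensen, the exceptional set has $\gamma$-measure at most
\begin{align*}
e^{-1/(8\nu^2)}\,E_a\!\int e^{(g'a)^2/(4\nu^2)}\gamma(dg)\le\sqrt2\,m^{-2}.
\end{align*}
Hence $I(U;g)\le2E\|h_U-h\|_2^2+Cm^{-2}$. Define $\bar h_U$ and $\bar h$ in the same way from $\bar w_a^1$. Lemma~\ref{cos}(iii) gives $I(U;g)\le4E\|\bar h_U-\bar h\|_2^2+Cm^{-2}$. The series of $\cosh$ has no linear term, so
\begin{align*}
\|\bar h_U-\bar h\|_2^2=\sum_{k=2,4,\dots}\frac{\|M_k\|^2}{m^k\,k!}\le(3K/m)^2S .
\end{align*}
It follows that
\begin{align}\label{up}
I(U;g)\le36(K/m)^2\,ES+Cm^{-2}.
\end{align}

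\emph{Lower bound for $I(U;Y)$.} Given $v$, the $\gamma$-density of $Y$ is $e_v(z)=\exp\{z'v/\sqrt K-\|v\|^2/(2K)\}$. These densities satisfy $\langle e_v,e_{\tilde v}\rangle=e^{v'\tilde v/K}$ and $T_\rho e_v=e_{\rho v}$. Let $q_U=E(e_v\mid U)$ and $q=E\,e_v$. Both have $L^2$ norm at most $\sqrt e$. For the test function $\psi=T_{1/3}(q_U-q)$,
\begin{align*}
\langle\psi,q_U-q\rangle=\|T_{1/\sqrt3}(q_U-q)\|_2^2=S,
\end{align*}
and (\ref{nel}) with $\rho=1/\sqrt3$ gives $\|\psi\|_4^2\le S$. Two applications of the Cauchy--Schwarz inequality yield
\begin{align*}
S^2\le\int(\sqrt{q_U}-\sqrt q)^2d\gamma\cdot2\int\psi^2(q_U+q)\,d\gamma\le\KL(q_U\|q)\cdot4\sqrt e\,S .
\end{align*}
Thus $ES\le7\,I(U;Y)$. Substituting in (\ref{up}) proves the lemma.
\end{proof}

\begin{lemma}\label{sc}
Assume (D) and (E), and let $\beta\sim\pi$. For all $\delta\ge0$,
\begin{align*}
1+I(U;y,y_\delta)\le(1+\delta)^{A/2}\{1+I(U;y)\}.
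\end{align*}
\end{lemma}
\begin{proof}
Let $\delta>0$, let $\varphi$ be the density of $\ell=\log\tau$, and put $r=\frac12\log(1+\delta)$. The pair $(y,y_\delta)$ has a sufficient statistic of the form $X(e^r\beta)+z$, with $z\sim N(0,I_n)$. By (E), we may replace $U$ by $f(e^r\beta,\zeta)$ without changing the information. Hence $I(U;y,y_\delta)=I_r$, where $I_r$ is the value of $I(U;y)$ when $\ell$ has the shifted density $\varphi(\cdot-r)$.

Put $\vartheta=e^{-Ar}$. In the original model, add a Bernoulli variable $B$ whose success probability, given all other variables, is
\begin{align*}
\varrho(\ell)=\vartheta\,\varphi(\ell-r)/\varphi(\ell)\in[\vartheta^2,1].
\end{align*}
Then $P(B=1)=\vartheta$, and conditioning on $B=1$ gives the shifted model. By the chain rule and data processing,
\begin{align*}
\vartheta I_r\le I(U;y\mid B)\le I(U;y)+I(B;y\mid U)\le I(U;y)+I(B;\ell).
\end{align*}
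A variable in $[\vartheta^2,1]$ with mean $\vartheta$ has variance at most $(1-\vartheta)(\vartheta-\vartheta^2)$. Bounding $\KL$ by the chi-square divergence gives
\begin{align*}
I(B;\ell)\le\frac{\Var\,\varrho(\ell)}{\vartheta(1-\vartheta)}\le1-\vartheta .
\end{align*}
Therefore $\vartheta(1+I_r)\le1+I(U;y)$.
\end{proof}

\medskip\noindent\textbf{Proof of Theorem~\ref{main}.}
Let $\mu=\Pi(\cdot\mid\B)$ and $\varepsilon=\eta+1/m$. Since $\Q_\beta\propto\bar L\,\pi$, Lemma~\ref{avg} gives $\TV(\Q_\beta,\mu)\le C\varepsilon$. As $\TV(\mu,\Pi)=\eta$, part (i) follows.

For (ii), let $\mathbb M$ be the law obtained by drawing $\beta\sim\mu$ and then $\Phi\sim\Q(\cdot\mid\beta)$. Then $\TV(\mathbb M,\Q)\le C\varepsilon$. The conditional law of $\beta$ given $\Phi$ under $\Q$ is the compressed posterior, so the left side of (ii) equals $H^2(\Q_{U\Phi},\Pi^U\otimes\Q_\Phi)$. The two arguments are within total variation $C\varepsilon$ of $\mathbb M_{U\Phi}$ and $\mathbb M_U\otimes\mathbb M_\Phi$, respectively. The triangle inequality for $H$ gives
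\begin{align}\label{toI}
E\,H^2(\tilde\Pi^U_{\beta_0,\Phi},\Pi^U)\le2H^2(\mathbb M_{U\Phi},\mathbb M_U\otimes\mathbb M_\Phi)+C\varepsilon\le I_{\mathbb M}(U;\Phi)+C\varepsilon .
\end{align}

Work now under $\mathbb M$, where $v=v_{\beta_0}(\beta)$ has $\|v\|^2\le K$. Put $\rho=(16K/m)^2\le1$. Given $(U,\beta,\Phi)$, let $O_1,\dots,O_m$ be independent, each equal to an $N(v/\sqrt K,I_n)$ draw with probability $\rho$ and to a blank symbol otherwise. We replace the rows by these observations one at a time. Let
\begin{align*}
\mathcal D_k=(g_1,\dots,g_{k-1},O_{k+1},\dots,O_m).
\end{align*}
Given $\mathcal D_k$, the law of $(U,v)$ still satisfies $\|v\|^2\le K$, and the laws of $g_k$ and $O_k$ given $(U,v)$ are unchanged. Lemma~\ref{row}, applied conditionally, gives
\begin{align*}
I(U;g_k\mid\mathcal D_k)\le I(U;O_k\mid\mathcal D_k)+Cm^{-2}.
\end{align*}
Add $I(U;\mathcal D_k)$ to both sides and sum over $k$. The sum telescopes to
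\begin{align*}
I_{\mathbb M}(U;\Phi)\le I(U;O_1,\dots,O_m)+C/m .
\end{align*}
The number $K\Delta$ of observations that are not blank is binomial and independent of $(U,v)$. Given that number, the observations are equivalent to $y_\Delta$ by sufficiency. Hence $I_{\mathbb M}(U;\Phi)\le E\,J^\mu_U(\Delta)+C/m$, where $J_U^\mu$ is defined as $J_U$ with $\mu$ in place of $\Pi$.

Finally, when $\beta\sim\Pi$, the indicator of $\B$ has entropy at most $2\sqrt\eta$. Therefore
\begin{align*}
(1-\eta)J_U^\mu(\delta)\le I(U;y_\delta\mid1_\B)\le J_U(\delta)+2\sqrt\eta .
\end{align*}
Together with (A) and (\ref{toI}), this proves (ii). \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{scale}.}
We may assume that $I(U;y)<\infty$. Averaging $J_U(\delta)$ over $y$ gives $I(U;y_\delta\mid y)$. By Lemma~\ref{sc}, this is at most $(e^{A\delta/2}-1)\{1+I(U;y)\}$. The law of $\Delta$ does not depend on $y$, and since $1\le K\le m$,
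\begin{align*}
E\,e^{A\Delta/2}-1\le\exp\{256(K^2/m)(e^{A/(2K)}-1)\}-1\le C_AK/m .
\end{align*}
Apply Theorem~\ref{main} when (A) and (B) hold, and use $H^2\le1$ otherwise. This gives the statement for a general pilot.

Now let $\beta_0$ and $\beta_1$ be independent draws from $\Pi$, and let $\iota_0$ and $\iota_1$ be the values of $\log(d\Pi/d\pi)$ at them. Each has the law of $\iota$, and $P(\iota<-k)\le e^{-k}$ because $Ee^{-\iota}=1$. Write $u=u_{\beta_0}(\beta_1)$ and $v=v_{\beta_0}(\beta_1)$. Then
\begin{align*}
\int L_{\beta_0}\,d\pi=e^{-\iota_0},\qquad \iota_1-\iota_0=u-\|v\|^2/2 .
\end{align*}
Since $(\beta_0,y)$ has the law of $(\beta,y)$, the residual $y-X\beta_0$ is standard normal and independent of $\beta_0$. Hence
\begin{align*}
E\exp\{\|v\|^2/8-(\iota_0+\iota_1)/2\}=E\int\exp(u_{\beta_0}/2-\|v_{\beta_0}\|^2/8)\,d\pi=1 .
\end{align*}
Put $k=K/16$. Outside an event of probability at most $2P(\iota>k)+3e^{-k}$, we have $|\iota_0|,|\iota_1|\le k$ and $\|v\|^2\le8k+4(\iota_0+\iota_1)\le K$, and so $|u|\le10k\le K$. Thus $E\eta\le2P(\iota>k)+3e^{-k}$. Also, (B) fails with probability $P(\iota>K)$. The result follows from $E\sqrt\eta\le\sqrt{E\eta}$. \qed

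\medskip\noindent\textbf{Proof of Corollary~\ref{hs}.}
Replace $X$ by $X/\sqrt n$ and $\beta$ by $\sqrt n\beta$. The columns now have norm at most one, and $\tau$ has scale $s/p$. All bounds below are uniform in $n$ and $X$.

\emph{The information gain is $O_P(s\log p)$.} By Theorem 1 of \citet{cps}, the density of $\beta_j$ given $\tau$ is at most $C\tau/x^2$, and it is at least $\tau/(Cx^2)$ for $|x|\ge\tau$. Let $S=\{j:|\beta_j|>1\}$, and let $\beta_S$ be $\beta$ with its other coordinates set to zero. Given $\tau$, the coordinates are independent and symmetric, so $|S|$ and $\|X(\beta-\beta_S)\|^2$ have conditional means at most $Cp\tau$. Both are therefore $O_P(s)$, as is $\|\beta\|_\infty$.

Let $\mathcal N$ be the cube of half-width $1/p$ centered at $\beta_S$. On it, the distance to $X\beta$ in the prediction norm is $O_P(\sqrt s)$. To bound $\pi(\mathcal N)$, restrict the global scale to $[p^{-2},2p^{-2}]$, an event of probability at least $1/(Cp^2)$. Each coordinate outside $S$ then falls in its interval with probability at least $1-C/p$. Each coordinate in $S$ does so with probability at least $1/(Cp^3\|\beta\|_\infty^2)$. Hence $-\log\pi(\mathcal N)=O_P(s\log p)$. By Jensen's inequality,
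\begin{align*}
\iota=-\log\int L_\beta\,d\pi\le-\log\pi(\mathcal N)+\int(\|v_\beta\|^2/2-\epsilon'v_\beta)\,d\pi(\cdot\mid\mathcal N)=O_P(s\log p).
\end{align*}

\emph{The information about $U$ is at most $Cd\log p$.} In case (a) we may take the linear combinations to be orthonormal. Given $y$ and the scales, $\beta$ is Gaussian with precision at most $\Lambda=p+\max_j(\tau\lambda_j)^{-2}$. In both cases the conditional density of $U$ is thus at most $\Lambda^{d/2}$, with counting measure for the index in case (b). Mutual information is at most the mean divergence from any fixed reference law. We use independent standard Cauchy variables and a uniform index, and obtain
\begin{align*}
I(U;y)\le I(U;y,\tau,\lambda)\le\log p+d\,E\{\tfrac12\log\Lambda+\log(1+\|\beta\|_1^2)+C\}.
\end{align*}
A half-Cauchy variable has finite moments of orders $\pm1/2$. Hence $E\Lambda^{1/4}$ and $E\|\beta\|_1^{1/2}$ are at most $Cp^2$, and Jensen's inequality gives the claim.

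Finally, let $\Omega=m/(ds\log^2p)$ and $K=\sqrt\Omega\,s\log p$. Then (C) holds eventually, and both terms in Theorem~\ref{scale} tend to zero. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{obl}.}
We may assume that $m\ge288D$, since the bound is otherwise trivial. Let $\mu=\Pi(\cdot\mid\B)$. All the centers lie in $\B$ by convexity. Fix a center $c\in\B$, and put
\begin{align*}
\alpha=\|\bar\theta-Xc\|^2,\qquad \mathcal E=(\alpha^2+D)/m .
\end{align*}

\emph{Step 1: the overlap about $c$.} Let $v=v_c(\beta)$ and $v^\dagger=v_c(\beta^\dagger)$ for independent draws from $\mu$. Write $\bar\theta-Xc=\sqrt\alpha\,e$ for a unit vector $e$, let $x=e'(X\beta-\bar\theta)$, and define $x^\dagger$ similarly. Then $v'v^\dagger=\alpha+\sqrt\alpha(x+x^\dagger)+R$, and so
\begin{align*}
(v'v^\dagger)^2\le16\alpha^2+x^4+(x^\dagger)^4+4R^2 .
\end{align*}
By the Cauchy--Schwarz inequality for tensors and (\ref{D}),
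\begin{align*}
Ex^{4k}\le\|E(X\beta-\bar\theta)^{\otimes4k}\|=(ER^{4k})^{1/2}\le\{2\,(2k)!\}^{1/2}D^k\le\sqrt2\,(2D)^kk! .
\end{align*}
Summing the series gives $Ee^{x^4/(8D)}\le2$. By convexity, $E\exp[\{x^4+(x^\dagger)^4+4R^2\}/(20D)]\le2$. Jensen's inequality then yields
\begin{align}\label{mgf}
E\,e^{t(v'v^\dagger)^2}\le e^{16t(\alpha^2+D)},\qquad0\le t\le1/(20D).
\end{align}

\emph{Step 2: second moments.} Let $\Phi\sim P_0$ and $1\le\kappa\le\log M$. On $\B$, the vector $a=v_c(\beta)/\sqrt m$ satisfies $\kappa\|a\|^2\le\nu^2$. Define the random measure
\begin{align*}
W^\kappa(d\beta)=\prod_{i=1}^mw_a^\kappa(g_i)\,\mu(d\beta).
\end{align*}
By Lemma~\ref{cos}(ii), $EW^\kappa(S)=\mu(S)$ and $W^1(S)=T_{1/\sqrt\kappa}W^\kappa(S)$, where the operator acts on all the rows. If $\kappa^2\le m/(10D)$, Lemma~\ref{cos}(iii) and (\ref{mgf}) give, for every event $S$,
\begin{align}\label{var}
\|W^\kappa(S)-\mu(S)\|_2^2\le\exp(8\kappa^2\mathcal E+Cm^{-3})-1 .
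\end{align}
The compressed posterior is proportional to the measure $W=\tilde L_{c,\Phi}\,\pi/\{Z_c\Pi(\B)\}$. By Lemma~\ref{avg}, $W$ agrees with $W^1$ on $\B$ up to a factor $1\pm4m^{-8}$, and $EW(\B^c)\le C(\eta+1/m)$.

\emph{Step 3: the center improves.} By (\ref{bor}) and (\ref{var}) with $\kappa=2$,
\begin{align*}
E\log W^1(\B)\ge-32\mathcal E-Cm^{-3}.
\end{align*}
Let $\alpha_+$ be the value of $\alpha$ at the next center. It equals the mean of $R$ over two independent draws from $\tilde\Pi_{c,\Phi}(\cdot\mid\B)$. By Jensen's inequality,
\begin{align*}
\frac{\alpha_+^2}{2D}\le\log\iint e^{R^2/(2D)}\,dW^1dW^1-2\log W^1(\B)+C .
\end{align*}
By Lemma~\ref{cos}(iii), the mean of the double integral is at most
\begin{align*}
C\iint\exp\left\{\frac{R^2}{2D}+\frac{(v'v^\dagger)^2}{2m}\right\}d\mu\,d\mu\le Ce^{8\mathcal E},
\end{align*}
where we used the Cauchy--Schwarz inequality, (\ref{D}) and (\ref{mgf}). Hence
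\begin{align*}
E\alpha_+^2\le CD+144D\mathcal E\le CD+\alpha^2/2 .
\end{align*}
The initial value of $\alpha$ is at most $K$. After $T\ge2\log_2K$ rounds, $E\alpha^2\le CD$, and so $E\mathcal E\le CD/m$.

\emph{Step 4: the last sketch.} Condition on $c=c_T$, take $\kappa=\log M$, and add $\R^p$ to $\mathcal A$. If $\kappa^2\mathcal E\le1/10$, then (\ref{nel}) and (\ref{var}) give $\|W^1(S)-\mu(S)\|_{1+\kappa}\le C\kappa\sqrt{\mathcal E}$. Since $(M+1)^{1/(1+\kappa)}\le e$, it follows that
\begin{align*}
E\max_{S\in\mathcal A}|W^1(S)-\mu(S)|\le C\kappa\sqrt{\mathcal E}.
\end{align*}
Moreover, $|W(S)/W(\R^p)-\mu(S)|\le|W(S)-\mu(S)|+|W(\R^p)-1|$. By Step 2, the conditional mean of the maximum in the theorem is therefore at most $C(\kappa\sqrt{\mathcal E}+\eta)$. This is trivially true also when $\kappa^2\mathcal E>1/10$. Averaging over $c_T$ proves the first claim.

For the second claim, use the events $\{\beta_j\le x\}$ and $\{\beta_j<x\}$, with $x$ ranging over the $k/m$ quantiles of $\beta_j$ under $\Pi$ for $0<k<m$. By monotonicity, passing to all $x$ adds at most $1/m$. \qed

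\medskip\noindent\textbf{Proof of Proposition~\ref{size}.}
Write $v=v_{\beta^*}$, so that $L_{\beta^*}=\exp(\epsilon'v-\|v\|^2/2)$. Jensen's inequality on $\mathcal N$ gives $\int L_{\beta^*}d\pi\ge\exp(-3k/2+\epsilon'\bar v)$ for a fixed vector $\bar v$ with $\|\bar v\|^2\le k$. This exceeds $e^{-2k}$ with probability tending to one. Since $L_{\beta^*}(\beta_0)\le e^k$ with probability tending to one, (B) follows.

After weighting by $L_{\beta^*}$, the variable $\epsilon'v$ is $N(\|v\|^2,\|v\|^2)$. Hence
\begin{align*}
E\int_{\mathcal N}1\{|\epsilon'v|>4k\}L_{\beta^*}\,d\pi\le2e^{-9k/2},
\end{align*}
and $\Pi(\mathcal N\cap\{|\epsilon'v|\le4k\})\to1$ in probability. On this set, $\|v_{\beta_0}\|^2\le4k$ and
\begin{align*}
|u_{\beta_0}|\le|\epsilon'v|+|\epsilon'v(\beta_0)|+\|v(\beta_0)\|\,\|v_{\beta_0}\|\le7k .
\end{align*}
The set is therefore contained in $\B$. \qed

\medskip\noindent\textbf{Proof of Proposition~\ref{Dsize}.}
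The Hessian at $t$ of the cumulant generating function of $X\beta$ under $\Pi$ is the posterior covariance for the response $y+t$. Thus $X\beta$ is sub-Gaussian with variance proxy $\Gamma$. Since $\Pi(\cdot\mid\B)\le2\Pi$, the vector $X\beta-\bar\theta$ is sub-Gaussian with proxy $C\Gamma$ under $\Pi(\cdot\mid\B)$. Conditioning on $\beta^\dagger$ and using $\|X\beta^\dagger-\bar\theta\|^2\le4K$ gives (\ref{D}) with $D=C\Gamma K$.

We use the inequality of \citet{bl}, by which $\Var(h)\le E\|\nabla h\|^2/r$ under an $r$-strongly log-concave law. For a log-concave prior, the posterior of $X\beta$ is $1$-strongly log-concave, so we may take $\Gamma=1$.

For the horseshoe, rescale as in the proof of Corollary~\ref{hs}, so that the global scale is some $t\le1$. First consider one observation $x\sim N(\beta_1,1)$. The weight $\omega=1/(1+t^2\lambda_1^2)$ has posterior density proportional to
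\begin{align*}
(1-\omega)^{-1/2}\{1-(1-t^2)\omega\}^{-1}e^{-\omega x^2/2},\qquad0<\omega<1,
\end{align*}
and $\Var(\beta_1\mid x)\le1+x^2E(\omega^2\mid x)$. The factor before the exponential is at least $1$, is at most $3$ on $(0,1/2]$, and has integral at most $2/t^2$. For $x^2\ge16\log(e/t)$, this gives $x^2E(\omega^2\mid x)\le Cx^4(x^{-6}+t^{-2}e^{-x^2/4})\le C$. So the variance is at most $\Gamma_0=C\log(e/t)$ for all $x$.

Set $\Gamma=2\Gamma_0$ and $V=I_p-X'X$, so that $0\preceq V\preceq I_p/\Gamma$. Following \citet{bb}, introduce $z\sim N(V^{1/2}\beta,I_p)$. Given $z$, the coordinates of $\beta$ are independent posteriors of the scalar form just considered. The negative log density of $z$ has Hessian $I_p-V^{1/2}\Cov(\beta\mid z)V^{1/2}\succeq I_p/2$. For a unit vector $e$, the gradient of $E(e'\beta\mid z)$ has squared norm at most $\Gamma_0^2/\Gamma$. Hence $\Var(e'\beta)\le\Gamma_0+2\Gamma_0^2/\Gamma=\Gamma$. Since $X'X\preceq I_p$, the claim follows. \qed

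\begin{thebibliography}{99}
\bibitem[Aizenman et al.(1987)]{alr} Aizenman, M., Lebowitz, J. L., and Ruelle, D. (1987). Some rigorous results on the Sherrington--Kirkpatrick spin glass model. \emph{Communications in Mathematical Physics}, \textbf{112}, 3--20.

\bibitem[Andrieu and Roberts(2009)]{ar} Andrieu, C. and Roberts, G. O. (2009). The pseudo-marginal approach for efficient Monte Carlo computations. \emph{Annals of Statistics}, \textbf{37}, 697--725.

\bibitem[Bauerschmidt and Bodineau(2019)]{bb} Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. \emph{Journal of Functional Analysis}, \textbf{276}, 2582--2588.

\bibitem[Bhattacharya et al.(2016)]{bcm} Bhattacharya, A., Chakraborty, A., and Mallick, B. K. (2016). Fast sampling with Gaussian scale mixture priors in high-dimensional regression. \emph{Biometrika}, \textbf{103}, 985--991.

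\bibitem[Bickel et al.(2009)]{brt} Bickel, P. J., Ritov, Y., and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Annals of Statistics}, \textbf{37}, 1705--1732.

\bibitem[Borell(1982)]{borell} Borell, C. (1982). Positivity improving operators and hypercontractivity. \emph{Mathematische Zeitschrift}, \textbf{180}, 225--234.

\bibitem[Brascamp and Lieb(1976)]{bl} Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis}, \textbf{22}, 366--389.

\bibitem[Campbell(2024)]{campbell} Campbell, T. (2024). General bounds on the quality of Bayesian coresets. In \emph{Advances in Neural Information Processing Systems}. arXiv:2405.11780.

\bibitem[Carvalho et al.(2010)]{cps} Carvalho, C. M., Polson, N. G., and Scott, J. G. (2010). The horseshoe estimator for sparse signals. \emph{Biometrika}, \textbf{97}, 465--480.

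\bibitem[Dang et al.(2019)]{dang} Dang, K.-D., Quiroz, M., Kohn, R., Tran, M.-N., and Villani, M. (2019). Hamiltonian Monte Carlo with energy conserving subsampling. \emph{Journal of Machine Learning Research}, \textbf{20}(100), 1--31.

\bibitem[Deligiannidis et al.(2018)]{ddp} Deligiannidis, G., Doucet, A., and Pitt, M. K. (2018). The correlated pseudomarginal method. \emph{Journal of the Royal Statistical Society, Series B}, \textbf{80}, 839--870.

\bibitem[Geppert et al.(2017)]{geppert} Geppert, L. N., Ickstadt, K., Munteanu, A., Quedenfeld, J., and Sohler, C. (2017). Random projections for Bayesian regression. \emph{Statistics and Computing}, \textbf{27}, 79--101.

\bibitem[Guhaniyogi et al.(2025)]{gbb} Guhaniyogi, R., Baracaldo, L., and Banerjee, S. (2025). Bayesian data sketching for varying coefficient regression models. \emph{Journal of Machine Learning Research}, \textbf{26}(98), 1--29.

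\bibitem[Guhaniyogi and Scheffler(2021)]{gs} Guhaniyogi, R. and Scheffler, A. (2021). Sketching in Bayesian high dimensional regression with big data using Gaussian scale mixture priors. arXiv:2105.04795. Revised version in \emph{Journal of Machine Learning Research}, \textbf{26}(271), 1--28 (2025).

\bibitem[Halverson et al.(2026)]{hgbg} Halverson, B., Guha, S., Bernard, J., and Guhaniyogi, R. (2026). A Bayesian vertical federated learning framework for multivariate reduced-rank high-dimensional regression. arXiv:2609.22654.

\bibitem[K\"orner and Marton(1977)]{km} K\"orner, J. and Marton, K. (1977). Comparison of two noisy channels. In \emph{Topics in Information Theory}, 411--423. North-Holland.

\bibitem[Manousakas et al.(2020)]{mxmc} Manousakas, D., Xu, Z., Mascolo, C., and Campbell, T. (2020). Bayesian pseudocoresets. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Naik et al.(2022)]{nrc} Naik, C., Rousseau, J., and Campbell, T. (2022). Fast Bayesian coresets via subsampling and quasi-Newton refinement. arXiv:2203.09675.

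\bibitem[Nelson(1973)]{nelson} Nelson, E. (1973). The free Markoff field. \emph{Journal of Functional Analysis}, \textbf{12}, 211--227.

\bibitem[Piironen and Vehtari(2017)]{pv} Piironen, J. and Vehtari, A. (2017). Sparsity information and regularization in the horseshoe and other shrinkage priors. \emph{Electronic Journal of Statistics}, \textbf{11}, 5018--5051.

\bibitem[Pilanci and Wainwright(2016)]{pw} Pilanci, M. and Wainwright, M. J. (2016). Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. \emph{Journal of Machine Learning Research}, \textbf{17}(53), 1--38.

\bibitem[Polyanskiy and Wu(2017)]{pwu} Polyanskiy, Y. and Wu, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In \emph{Convexity and Concentration}, 211--249. Springer.

\bibitem[Rahimi and Recht(2007)]{rr} Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. In \emph{Advances in Neural Information Processing Systems}.

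\bibitem[Song and Liang(2017)]{sl} Song, Q. and Liang, F. (2017). Nearly optimal Bayesian shrinkage for high dimensional regression. arXiv:1712.08964.
\end{thebibliography}
\end{document}
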